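# Repeated Submarking Requests in Marked Graphs and the Comparison of Max-Plus Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—A live marked graph serves a submarking request by moving to the nearest marking that satisfies it. The markings obtainable by serving sequences of requests from a finite menu are studied. Reachability is shown to be decidable and Ackermann-complete when the controlled edge sets of the requests are nested, with hardness already for trees with a single controlled set. It is undecidable if two incomparable controlled sets are allowed. The method also decides containment and equivalence for max-plus automata whose matrices have a common support, or have supports forming a chain of preorders. Both problems are Ackermann-complete for these automata. Among sets of reflexive support patterns that include the diagonal pattern and may be repeated in any number of blocks, the chains of preorders are exactly those for which containment is decidable.

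## I. Introduction

MARKED GRAPHS are among the few classes of Petri nets whose reachability problem can be solved efficiently [1], [2]. Kumagai, Kodama, and Kitagawa [3] introduced the submarking-reachability problem, in which token counts are prescribed only on a set of controlled edges. Comeau and Thulasiraman [4] singled out the unique *nearest* marking with the prescribed counts and computed it in $O(mn)$ time on a graph with $m$ edges and $n$ vertices.

This uniqueness turns a submarking into a command. A controller names the counts it wants, the graph fires as little as possible, and the free edges are left in a state that depends on the earlier commands. We ask which markings a controller can produce with a finite menu of such commands. We have not found this question in the literature.

The answer depends on how the controlled sets are related. If they are totally ordered by inclusion, then it is decidable, for a live graph, whether a given marking can be produced and whether a given edge stays bounded. The first of these problems is Ackermann-complete. It is as hard as reachability in general Petri nets even when the graph is a tree and all commands control the same edges. With two incomparable controlled sets, it is undecidable.

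Each command acts on firing counts as a max-plus matrix, so our question also concerns products of such matrices. Most general questions about these products are undecidable. Krob [5] proved this for containment and equivalence of max-plus automata, and Gaubert and Katz [6] for vector reachability and semigroup membership. Containment remains undecidable under polynomial ambiguity [7]. Positive results are known for finitely ambiguous automata [8], [9], for containment in a two-state automaton [10], and for the joint spectral radius of matrices with only finite entries [7]. We obtain two decidable classes with no bound on ambiguity or on the number of states. One consists of all automata whose transition graph is the same for every letter.

The closest earlier result is that of Baumann, Madnani, Mazowiecki, and Zetzsche [11], who proved reachability Ackermann-complete for counters whose decrements are truncated at zero. In max-plus terms, their systems have one particular support, a star, so that a truncation in one counter never affects another. In our setting forced firings propagate through an arbitrary network, and the network may vary with the command. Nets with hierarchical resets [12] are also related. Our upper bounds rest on Reinhardt's theorem on nested zero tests [13], in the quantitative form due to Guttenberg, Czerwiński, and Lasota [14].

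Section II collects the results that we use. We formulate the problem in Section III, examine its structure in Section IV, and solve it for nested controlled sets in Section V. Section VI contains the lower bounds. Section VII treats max-plus automata.

## II. Preliminaries

A *capacitated marked graph* is a directed graph $G=(V,E)$ with integer bounds $0\le L(e)<U(e)\le\infty$ on each edge. It is *uncapacitated* if $L=0$ and $U=\infty$. An integer marking $M$ is *feasible* if $L\le M\le U$. Firing a vertex takes a token from each incoming edge and puts one on each outgoing edge. With $A$ the incidence matrix, a firing-count vector $\tau$ changes $M$ into $M+A^t\tau$, so that edge $(i,j)$ gains $\tau_i-\tau_j$ tokens.

The initial marking $M_0$ is always assumed to be live. We use the following standard facts [1], [2], [4, Sec. II]. Firing preserves liveness. From a live $M$, every integer $\tau\ge0$ with $M+A^t\tau$ feasible can be executed by legal firings. All feasible markings are live if $G$ is a tree, or if $G$ is uncapacitated and has no directed circuit.

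Max-plus matrices and vectors have entries in $\mathbb Z\cup\{-\infty\}$, and
$$(B\otimes x)_i=\max_j\{B(i,j)+x_j\}.$$
The *support* of $B$ is the relation $\{(i,j):B(i,j)\ne-\infty\}$. A *preorder* is a reflexive and transitive relation, and a *chain* is a family of sets totally ordered by inclusion. Given $n\times n$ matrices $B_a$, indexed by a finite alphabet, and an initial vector $\alpha$, we put
$$x(a_1\cdots a_k)=B_{a_k}\otimes\cdots\otimes B_{a_1}\otimes\alpha. \tag{1}$$

A *counter automaton* is a nondeterministic finite automaton, with silent moves allowed, equipped with *counters* ranging over $\mathbb N$ and *registers* ranging over $\mathbb Z$. All start at zero. A move adds a fixed integer vector to them and must leave the counters nonnegative. It may also *test* a set of counters, which must then all be zero after the move. Registers are never tested. The automaton *generates* $(w,y)$ if it can read $w$ and stop in a final state with register vector $y$. It is *nested* if its tested sets form a chain.

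*Theorem 1 ([13], [14]):* Let $Y$ be the set of register vectors that are generated by a given nested counter automaton and satisfy a given system of integer linear inequalities. Let $\lambda$ be a given integer affine function that is nonnegative on $Y$. Emptiness of $Y$ and finiteness of $\lambda(Y)$ are decidable in Ackermann time. ■

To obtain this form from [14], write each register as the difference of two untested counters and add a counter holding a guessed value of $\lambda$. Then $\lambda(Y)$ is a finite union of *sections* in the sense of [14]. By Theorem VI.4 there, a section splits effectively into finitely many sets $X$ with the following property: $X$ lies in a computed linear set $b+\mathbb N f_1+\cdots+\mathbb N f_r$ and contains $b+k(f_1+\cdots+f_r)$ for all large $k$. Such an $X$ is nonempty, and it is finite exactly when all the $f_i$ vanish.

Ackermann time is closed under primitive recursive reductions, and Ackermann-completeness refers to these reductions [15].

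## III. Formulation of the Request-Reachability Problem

A *request* $a$ consists of a controlled set $E_a\subseteq E$ and a submarking $m_a$ on $E_a$. A feasible marking *satisfies* $a$ if it agrees with $m_a$ on $E_a$. To *serve* $a$ from $M$ is to execute the least $\tau\ge0$ for which $M+A^t\tau$ is feasible and satisfies $a$. The result is the nearest marking of [4].

Adding a constant to all firing counts does not change a marking. Hence a request that can be served from $M_0$ can be served from every reachable marking. We discard all other requests.

A *menu* is a finite set of requests. For a word $w$ over the menu, let $\sigma(w)$ be the total firing-count vector obtained by serving its letters in order from $M_0$. The resulting marking is
$$M_w=M_0+A^t\sigma(w). \tag{2}$$
The *request-reachability problem* is to decide, given $G$, $M_0$, a menu, and a marking $M_f$, whether $M_w=M_f$ for some $w$. An edge $e$ is *bounded under the menu* if the numbers $M_w(e)$ form a finite set.

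As an example, take the uncapacitated tree with edges $(1,2)$, $(3,4)$, $(1,3)$, all initially empty, and let the first two edges be controlled. Every marking is reachable in the ordinary sense. With the menu $a=(1,0)$, $b=(0,1)$, only $(0,0,0)$, $(1,0,1)$, and $(0,1,0)$ occur. If $c=(0,0)$ is added to the menu, then $(ac)^k$ produces $(0,0,k)$, and the free edge is unbounded.

## IV. Structure of the Problem

Fix a request $a$. Let $L_a$ and $U_a$ both equal $m_a$ on $E_a$, and equal $L$ and $U$ elsewhere. Form an auxiliary graph $G_a$ on $V$ as follows. Each edge $e=(i,j)$ gives an arc from $i$ to $j$ of length $M_0(e)-L_a(e)$. If $U_a(e)$ is finite, it also gives an arc from $j$ to $i$ of length $U_a(e)-M_0(e)$.

The marking $M_0+A^t\sigma$ is feasible and satisfies $a$ exactly when
$$\sigma_i\ge\sigma_j-\ell\quad\text{for each arc of } G_a \text{ from } i \text{ to } j \text{ of length }\ell. \tag{3}$$
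Since $a$ can be served, $G_a$ has no negative circuit. Let $d^a_{ij}$ be the shortest distance from $i$ to $j$, and set $B_a(i,j)=-d^a_{ij}$.

The first assertion below restates the shortest-path solution of [4, Theorems 6 and 7] in the max-plus notation familiar from timed event graphs [16].

*Lemma 1:* We have $\sigma(wa)=B_a\otimes\sigma(w)$. The support $S_a$ of $B_a$ is a preorder, and $E_a\subseteq E_b$ implies $S_a\subseteq S_b$.

*Proof:* The vector $\sigma(wa)$ is the least solution of (3) that is at least $\sigma(w)$. Summing (3) along paths shows that every such solution is at least $B_a\otimes\sigma(w)$. That vector is itself such a solution, by the triangle inequality and $d^a_{ii}=0$.

The relation $S_a$ is reachability in $G_a$. Enlarging the controlled set removes no arc. ■

Thus $\sigma(w)$ has the form (1) with $\alpha=0$. A direct simulation of (1) would have to determine, at every step, which term attains each maximum. This calls for independent sign tests on many unbounded quantities, which Theorem 1 does not permit.

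We shall instead certify the final vector from both sides. A path gives a lower bound. A schedule that may fire more than necessary gives an upper bound. For the star support, the same idea underlies [11, Proposition 3.6]. The next two lemmas concern arbitrary systems of the form (1).

*Lemma 2:* For each index $i$, an automaton with one register and no counters generates
$$\{(w,z):z\in\mathbb Z,\ z\le x_i(w)\}.$$

*Proof:* The number $x_i(a_1\cdots a_k)$ is the maximum of
$$\alpha_{i_0}+\sum_{t=1}^k B_{a_t}(i_t,i_{t-1}) \tag{4}$$
over all sequences $i_0,\dots,i_k=i$. The automaton guesses a sequence for which (4) is finite, accumulates the sum, and then decrements its register any number of times. ■

*Lemma 3:* If the supports $S_a$ form a chain of preorders, then one can construct a nested counter automaton generating
$$\{(w,y):y\in\mathbb Z^n,\ y\ge x(w)\}. \tag{5}$$

*Proof:* Let $W$ bound the absolute values of the finite entries of the matrices. Consider the following nondeterministic procedure. It sets $y_i=\alpha_i$ where $\alpha_i$ is finite and chooses arbitrary integers elsewhere. Before each letter, and at the end, it may increase coordinates of $y$ at will. On reading $a$, it chooses $\delta\in\{-W,\dots,3W\}^n$, verifies
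$$y_i-y_j\ge B_a(i,j)-\delta_i\quad\text{for all }(i,j)\in S_a, \tag{6}$$
and replaces $y$ by $y+\delta$.

*Soundness:* Condition (6) says that $y+\delta\ge B_a\otimes y$. By monotonicity, the inequality $y\ge x(w)$ is preserved.

*Completeness:* We first show that the procedure can pass from any $x\in\mathbb Z^n$ exactly to $B_a\otimes x$. Put
$$\mu_i=\max\{x_j:(i,j)\in S_a\},\qquad \bar x_i=\max\{x_i,\ \mu_i-2W\}.$$
By reflexivity, $\mu_i-2W\le\bar x_i\le\mu_i$. Also $\mu_i-W\le(B_a\otimes x)_i\le\mu_i+W$. Hence all entries of $\delta=B_a\otimes x-\bar x$ lie between $-W$ and $3W$.

If $(i,j)\in S_a$, then transitivity gives $\mu_j\le\mu_i$, and so
$$B_a(i,j)+\mu_j-2W\le\mu_i-W\le(B_a\otimes x)_i.$$
It follows that $B_a\otimes\bar x=B_a\otimes x=\bar x+\delta$. The procedure may therefore raise $x$ to $\bar x$, pass (6), and arrive at $B_a\otimes x$.

Now let $y\ge x(w)$ be an integer vector. If the infinite entries of $\alpha$ are replaced by sufficiently negative integers, the exact trajectory along $w$ still ends at or below $y$. The procedure follows this trajectory and then raises its vector to $y$.

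*Implementation:* Keep $y$ in the registers. For each ordered pair $(i,j)$, keep two counters with
$$p_{ij}-q_{ij}=y_i-y_j+4W.$$
Increases of $y_i-y_j$ are added to $p_{ij}$, and decreases are added to $q_{ij}$. A silent move may decrement both counters together.

The constant $k_{ij}=B_a(i,j)-\delta_i+4W$ is nonnegative, and (6) reads $p_{ij}-q_{ij}\ge k_{ij}$. To verify it, test the set $\{q_{ij}:(i,j)\in S_a\}$. Then subtract $k_{ij}$ from each corresponding $p_{ij}$ and add it back. This succeeds only if (6) holds. If (6) holds, it succeeds after enough joint decrements.

No other tests are made. The tested sets form a chain because the $S_a$ do. ■

## V. A Solution for Nested Controlled Sets

*Theorem 2 (Request-Reachability Theorem):* Let $G$ be a live marked graph, capacitated or not. Suppose that the relations $S_a$ of a menu form a chain, as they do whenever its controlled sets form a chain. Then request reachability and the boundedness of a given edge are decidable in Ackermann time. This remains true if the request sequences are restricted to a given regular language.

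*Proof:* By Lemma 1, both Lemma 2 and Lemma 3 apply to $\sigma(w)$. Run the automaton of Lemma 3 and the $n$ automata of Lemma 2 on the same word, together with a finite automaton for the regular language. Only the first has counters, so the product is nested. It generates the words $w$ of the language together with the integer vectors $z,y$ such that
$$z\le\sigma(w)\le y.$$
Imposing the linear condition $z=y$ leaves exactly the vectors $y=\sigma(w)$.

For reachability, impose also $M_0+A^ty=M_f$ and test emptiness by Theorem 1. For boundedness of $e=(i,j)$, apply Theorem 1 with $\lambda=M_0(e)+y_i-y_j$. ■

## VI. Complexity of the Problem

### 6.1. Simulation of Counter Machines by Trees

A *counter machine* is a counter automaton without input or registers. We allow its $i$th counter to have a bound $U_i\in\{1,2,\dots,\infty\}$ that moves must respect. Its *outputs* are the counter vectors with which it can reach a final state.

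Every request on a menu can always be served, so we cannot forbid an illegal move. As is usual in simulations by faulty counters, for instance in [11], we make each error leave a permanent trace.

*Theorem 3 (Simulation Theorem):* From a machine with $d$ counters one can construct, in polynomial time, a live marked tree with a menu, an edge set $F$, and edges $e_1,\dots,e_d\notin F$ such that the following hold.

i) Every controlled set is $F\cup\{e_i:i\in Z\}$, where $Z$ is empty or is a set tested by the machine.

ii) A vector $y$ is an output of the machine if and only if the marking with $y$ on $e_1,\dots,e_d$, and with certain fixed counts on the other edges, is request-reachable.

The tree may be taken uncapacitated if all $U_i$ are infinite, and with all capacities finite if all $U_i$ are finite.

*Proof:* By subdividing moves, assume that no move leads from a state to itself. Assume also that there is a single initial and a single final state. Add a move $s_0$ from a new state to the initial state and a move $s_f$ from the final state to another new state, both without updates or tests.

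Let move $t$ have update $\delta_t$ and tested set $Z_t$. Say that $t$ *follows* $s$ if it starts in the state where $s$ ends. Choose $D\ge1$ with all $|\delta_t(i)|\le D$, and put $\rho=3D$.

*Construction:* For $\kappa\in\{0,\dots,d,0',\dots,d'\}$ define $h_\kappa(t,t)=0$. For $s\ne t$ define
$$h_{0'}(s,t)=\rho,\qquad h_0(s,t)=\begin{cases}\rho&\text{if $t$ follows $s$,}\\ \rho+1&\text{otherwise,}\end{cases}$$
$$h_i(s,t)=h_{i'}(s,t)=\rho-\delta_t(i),\qquad 1\le i\le d.$$
All values with $s\ne t$ lie between $2D$ and $4D$.

For each $\kappa$, take a star with center $v_\kappa$ and, for each move $s$, an edge from $v_\kappa$ to a leaf $(\kappa,s)$. These edges form $F$. Join the stars by the *counter edges* $e_i=(v_0,v_i)$, $1\le i\le d$, and the *seals* $e_i^*=(v_{i'},v_i)$, $0\le i\le d$. The result is a tree.

All lower bounds are zero, and $e_i$ has capacity $U_i$. The star edges and seals may have infinite capacity, or capacities $4D$ and $1$, respectively. The argument is the same in both cases.

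There is one request for each move $t$. It prescribes $h_\kappa(s,t)$ tokens on the edge to each leaf $(\kappa,s)$, and zero tokens on $e_i$ for $i\in Z_t$. When $F$ is marked in this way, we say that the stars are *in position $t$*. Initially the stars are in position $s_0$, the counter edges are empty, and every seal holds one token. Every request can be served because the graph is a tree.

*Effect of a request:* Let the current marking be $M$, with the stars in position $s$. Serving $s$ changes nothing. Suppose that $t\ne s$ is served, and write $\tau_\kappa$ for the firing count of $v_\kappa$. Leaf $(\kappa,u)$ must fire
$$\tau_\kappa-\big(h_\kappa(u,t)-h_\kappa(u,s)\big)$$
times. The difference in parentheses equals $h_\kappa(s,t)\ge2D$ for $u=s$, and is at most $2D$ for every other $u$. Therefore the star imposes exactly the constraint
$$\tau_\kappa\ge h_\kappa(s,t). \tag{7}$$

The star of $v_{i'}$ meets the rest of the tree only through $e_i^*$. Minimality gives
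$$\tau_{i'}=\max\{h_{i'}(s,t),\ \tau_i-M(e_i^*)\},$$
so the new count on the seal is
$$\max\{0,\ M(e_i^*)+h_{i'}(s,t)-\tau_i\}. \tag{8}$$
Since $\tau_i\ge h_i(s,t)\ge h_{i'}(s,t)$, a seal never gains a token. A seal with one token keeps it exactly when $\tau_i=h_{i'}(s,t)$.

*Correctness:* Suppose that all seals are marked and that the counter edges hold $y$.

If all seals remain marked, then $\tau_0=\rho$, and (7) shows that $t$ follows $s$. Edge $e_i$ gains $\tau_0-\tau_i=\delta_t(i)$ tokens. The new marking is feasible and satisfies the request, so $y+\delta_t$ respects the bounds and vanishes on $Z_t$. Thus $t$ is a legal next move of the machine.

Conversely, let $t$ be a legal next move. Then the choice $\tau_\kappa=h_\kappa(s,t)$ meets all constraints, and it is least by (7). It preserves the seals and changes $y$ into $y+\delta_t$.

Apart from immediate repetitions, the request sequences that preserve all seals are therefore exactly the runs of the machine. Statement ii) follows, with the stars in position $s_f$ and one token on each seal. ■

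In particular, nested menus can simulate every machine with nested zero tests. The use of such tests in Section V therefore reflects the actual power of the model.

*Corollary 3.1:* Request reachability with nested controlled sets is Ackermann-complete. It is Ackermann-hard for uncapacitated trees with a single controlled set.

*Proof:* Reachability for counter machines without bounds or tests is Ackermann-hard [17], [18]. Apply Theorems 2 and 3. ■

*Corollary 3.2:* If all capacities are finite, request reachability is PSPACE-complete. It is PSPACE-hard for trees with a single controlled set.

*Proof:* Markings have polynomial size, and a request can be served in polynomial time. Guessing the requests one at a time gives membership in PSPACE, by Savitch's theorem.

Reachability in 1-safe Petri nets is PSPACE-hard [19]. Such a net is simulated by a machine without tests and with all bounds equal to one, using one move to consume tokens and another to produce them. Apply Theorem 3. ■

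### 6.2. Two Incomparable Controlled Sets

Applied to two-counter machines, Theorem 3 gives undecidability with three controlled sets. A modification reduces the number to two, which is the minimum allowed by Theorem 2.

*Theorem 4:* Request reachability is undecidable for uncapacitated marked graphs without directed circuits, even if the menu uses only two controlled sets.

*Proof:* It is undecidable whether a two-counter machine, testing one counter at a time, has output zero [20]. Introduce a third counter and replace each test of counter 1 by four steps:

1. Move any number of tokens from counter 2 to counter 3.
2. Test $\{1,2\}$.
3. Move any number of tokens back from counter 3 to counter 2.
4. Test $\{3\}$.

This succeeds exactly when counter 1 is zero, and it restores counter 2. Treat tests of counter 2 symmetrically.

The states now fall into two *phases*, with the initial state in phase 1. Moves from phase 1 to phase 2 test $\{1,2\}$, and moves from phase 2 to phase 1 test $\{3\}$. These moves have zero update, and no other move makes a test. The phase of a move is that of the state it enters. Call phase 1 the *home* of counters 1 and 2, and phase 2 the home of counter 3.

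Build the uncapacitated tree of Theorem 3, but leave all counter edges free. For $i=1,2,3$ add a vertex $u_i$ and edges $e_i^-=(v_0,u_i)$ and $e_i^+=(u_i,v_i)$. A request in the home phase of $i$ prescribes zero on $e_i^-$. Every other request prescribes zero on $e_i^+$. There is thus one controlled set for each phase.

Mark the new edges so that $s_0$ is satisfied and
$$M(e_i^-)+M(e_i^+)=M(e_i)+\rho. \tag{9}$$
The graph has no directed circuit. Equations (9) are its circuit equations, so they are preserved by firing, and every request can be served.

A request determines the firing count of $u_i$. By (9), the free edge at $u_i$ is feasible whenever $e_i$ is. The only new constraint is therefore that $u_i$ fire a nonnegative number of times.

If $e_i^-$ is to be emptied, this number is $\tau_0+M(e_i^-)\ge0$. If $e_i^+$ is to be emptied, it is $\tau_i-M(e_i^+)$. Here $M(e_i^+)$ equals $M(e_i)+\rho$ if the previous request $s$ was in the home phase of $i$, and zero otherwise. So we obtain the additional constraint
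$$\tau_i\ge M(e_i)+\rho \tag{10}$$
exactly when $s$ is in the home phase of $i$ and the new request $t$ is not.

Formula (8) is unchanged. If $t$ follows $s$, then (10) applies exactly when $t$ tests counter $i$, and in that case $h_{i'}(s,t)=\rho$. Thus (10) is compatible with $\tau_i=h_{i'}(s,t)$ if and only if $M(e_i)=0$. The correctness argument of Theorem 3 now applies, with the target counts on the new edges fixed by $s_f$ and (9). ■

## VII. Request Reachability and Max-Plus Automata

A *max-plus automaton* is a system (1) with a final vector $\beta$. It computes $g(w)=\max_i\{\beta_i+x_i(w)\}$. *Containment* asks whether two such functions satisfy $f\le g$, and *equivalence* asks whether $f=g$. *Vector reachability* asks whether $x(w)$ equals a given vector for some $w$. *Membership* asks whether a given matrix is a product of the $B_a$.

### 7.1. Two Decidable Classes

Following [7], we say that the matrices have *fixed structure* if they all have the same support. This support need not be reflexive, transitive, or strongly connected.

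*Lemma 4:* The conclusion of Lemma 3 also holds for matrices of fixed structure.

*Proof:* Let $S$ be the common support, let $W$ be as before, and put $N=(2^{n^2})!$. Then $N$ is divisible by $1,\dots,n$. Moreover $S^N$ is idempotent, because the relations on $n$ points form a semigroup of size $2^{n^2}$. We claim that
$$x_i(wv)\ge x_i(w)-(2n+N)W\qquad\text{if }|w|\ge n,\ |v|=N. \tag{11}$$

Assume that $x_i(w)$ is finite, and take a walk attaining the maximum in (4). Its last $n$ steps contain a closed walk of some length $\ell$ with $1\le\ell\le n$. Insert $N/\ell$ further copies of this closed walk. Since the support does not depend on the letter, the longer walk has finite weight for $wv$. The first $|w|-n$ steps keep their weights. The last $n$ steps, of total weight at most $nW$, are replaced by $n+N$ steps of total weight at least $-(n+N)W$. This proves (11).

For each word $v$ of length $N$, form the product of its matrices and raise every diagonal entry to at least $-(2n+N)W$. The resulting matrices have as common support the union of $S^N$ and the equality relation, which is a preorder. By (11), the modification does not affect the trajectory once $n$ letters have been read.

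Every word of length at least $n$ consists of a prefix $u$ with $n\le|u|<n+N$, followed by blocks of length $N$. The automaton reads $u$ in its finite control and then applies Lemma 3 to the blocks, with initial vector $x(u)$. The finitely many shorter words are handled directly. Only one set of counters is ever tested. ■

*Theorem 5:* Call a max-plus automaton *admissible* if its matrices have fixed structure or their supports form a chain of preorders. The following are decidable in Ackermann time:

i) containment $f\le g$, where $f$ is arbitrary and $g$ is admissible;

ii) equivalence of two admissible automata;

iii) vector reachability and membership for the matrices of an admissible automaton.

Problems i) and ii) are Ackermann-hard even when each automaton has a single preorder as the support of all its matrices.

*Proof:* Let $f$ be given by $x'$ and $\beta'$, and $g$ by $x$ and $\beta$. We have $f(w)>g(w)$ exactly when there are an index $j$ with $\beta'_j$ finite, an integer $z\le x'_j(w)$, and an integer vector $y\ge x(w)$ such that
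$$\beta'_j+z>\beta_i+y_i\quad\text{for all $i$ with $\beta_i$ finite.}$$
For each $j$, Lemmas 2–4 and Theorem 1 decide whether such $w,z,y$ exist. This proves i), and two applications of i) prove ii).

For vector reachability, a finite automaton can track which coordinates of $x(w)$ are finite. We require these to be the finite coordinates of the target. On each of them we require the upper and lower bounds to equal the target, as in Theorem 2. Membership is vector reachability for the direct sum of $n$ copies of the matrices, started from the columns of the identity matrix. This direct sum is admissible.

For hardness, apply Theorem 3 to a machine without bounds or tests. Let $e^f$ be the edge from $v_0$ to the leaf $(0,s_f)$, and put
$$\Phi(w)=M_w(e^f)+\sum_{i=1}^dM_w(e_i)+\sum_{i=0}^d\big(1-M_w(e_i^*)\big).$$
Every term is nonnegative, and the first vanishes only in position $s_f$. Thus $\Phi$ has a zero if and only if the machine has output zero.

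By (2), $\Phi=g-f$, where each of $f$ and $g$ is a constant plus a sum of $2d+2$ coordinates of $\sigma(w)$. Such a function is computed by the $(2d+2)$-fold Kronecker powers of the $B_a$. These have exponential size and a common preorder as support. The machine fails to have output zero exactly when $f+1\le g$, or equivalently when $\max\{f+1,g\}=g$. The maximum is computed by a direct sum, whose support is again a single preorder. ■

### 7.2. A Classification of Support Patterns

In a marked graph, transitivity of the supports comes from the triangle inequality. For general matrices it is a hypothesis. We now show that neither it nor the chain condition can be relaxed in the following setting.

Fix a set $\mathcal S$ of reflexive relations on $\{1,\dots,n\}$ that contains the equality relation. An *$\mathcal S$-automaton* has block-diagonal matrices with any number of $n\times n$ blocks. For each letter $a$, all blocks of $B_a$ have the same support, which belongs to $\mathcal S$.

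*Theorem 6 (Support Dichotomy):* Containment $f\le g$, with $f$ arbitrary and $g$ an $\mathcal S$-automaton, is decidable if and only if $\mathcal S$ is a chain of preorders.

*Proof:* Sufficiency follows from Theorem 5. For necessity we encode counter machines, as is done for unrestricted supports in [7], [21].

*Letters and blocks:* We use two kinds of letters. A *shift* is a diagonal matrix, which adds a fixed integer vector. For $S\in\mathcal S$, the letter $[S]$ has support $S$ in each block, with all finite entries zero. All coordinates start at zero. A letter $[S]$ never lowers a coordinate. Hence every coordinate equals the sum of its shifts plus a nonnegative, nondecreasing *excess*.

A *working block* has two distinguished coordinates, a *reader* and a *source*. The reader is never shifted. The sum of the shifts of the source is the *load* of the block. The other coordinates are *scratch*, and there are shifts lowering each of them by one.

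Each working block has a *mirror block*, all of whose coordinates receive the negatives of the shifts of the source. The coordinates of a mirror block are always equal, so no $[S]$ changes them.

Call a word *clean* if no reader or source acquires an excess. Let $g$ be the maximum of all reader, source, and mirror coordinates. Then $g(w)\le0$ if and only if $w$ is clean and all final loads are zero. For a regular language $K$, let $f$ equal $1$ on $K$ and $-\infty$ elsewhere. Then $f\le g$ fails exactly when $K$ contains a clean word with zero final loads.

Consider a block with reader $i$ and source $k$. For a word to stay clean at a letter $[S]$, it is necessary that
$$\text{load}\le0\ \text{ if }(i,k)\in S,\qquad \text{load}\ge0\ \text{ if }(k,i)\in S. \tag{12}$$
These conditions suffice if the scratch coordinates have first been lowered far enough.

*Cells and checks:* Suppose that $\mathcal S$ is not a chain of preorders. We construct *cells*, each storing an integer $c$ that can be changed by shifts. We also construct a *check*, a regular set of words that acts on all cells and leaves their stored integers unchanged. In a check, a chosen set of cells is *armed*. The following properties will hold.

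a) An armed cell can be kept clean if $c=0$, and an unarmed cell if $c\ge0$.

b) An armed cell stays clean only if $c\le0$.

c) Either an armed cell stays clean only if $c=0$, or an unarmed cell can be kept clean for every $c$.

The choices needed to keep different cells clean will be independent.

*Case 1: Some $S\in\mathcal S$ is not transitive.*

Take $(i,j),(j,k)\in S$ with $(i,k)\notin S$. The three indices are distinct. A cell is one working block with reader $i$, source $k$, and load $c$. A check lowers scratch coordinates at will, applies $[S]$, lowers scratch coordinates of unarmed cells at will, and applies $[S]$ again.

In an armed cell, coordinate $j$ is at least $c$ after the first $[S]$, and so is coordinate $i$ after the second. This gives b). If $c=0$, it suffices to make all scratch coordinates nonpositive at the start. By (12), an unarmed cell can be kept clean whenever $c\ge0$. This gives a).

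If $(k,i)\notin S$, an unarmed cell can be kept clean for every $c$. If $(k,i)\in S$, every clean cell has $c\ge0$. This gives c).

*Case 2: Some $P,Q\in\mathcal S$ are incomparable.*

Take $(i,k)\in P\setminus Q$ and $(i',k')\in Q\setminus P$. A cell has an auxiliary integer $z$, adjustable by shifts, and two working blocks. The first has reader $i$, source $k$, and load $c-z$. The second has reader $i'$, source $k'$, and load $z$.

A check applies $[P]$ and then $[Q]$, lowering scratch coordinates at will before each. Every $z$ may be adjusted before $[P]$. Between $[P]$ and $[Q]$, only unarmed cells may adjust $z$. Conditions (12) become
$$\begin{aligned}
\text{at }[P]:&\quad z\ge c;\qquad z\le c\ \text{ if }(k,i)\in P;\qquad z\ge0\ \text{ if }(k',i')\in P;\\
\text{at }[Q]:&\quad z\le0;\qquad z\le c\ \text{ if }(k,i)\in Q;\qquad z\ge0\ \text{ if }(k',i')\in Q.
\end{aligned}$$
For $c\ge0$, take $z=c$ at $[P]$ and $z=0$ at $[Q]$. This gives a). A clean armed cell has $c\le z\le0$, which gives b).

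If $P$ or $Q$ contains both $(k,i)$ and $(k',i')$, then cleanliness forces $c\ge0$. Otherwise, for $c<0$, one of $z=c$ and $z=0$ satisfies the conditions at each of the two letters. This gives c).

*Simulation:* If the first alternative of c) holds, store each counter in one cell. Otherwise store it in two cells holding $c$ and $-c$, always armed together. In either case, consider a check that arms just one counter. It stays clean only if that counter is zero. It can be kept clean if that counter is zero and the others are nonnegative. We thus have zero tests.

It remains to keep the counters of a two-counter machine nonnegative. Use a spare counter $c'$, initially zero. After each decrement of a counter $c$, apply $(c,c')\mapsto(c-1,c'+1)$ any number of times and test $c=0$. Then apply the opposite update any number of times and test $c'=0$. This can succeed exactly when $c\ge0$, and it restores both values.

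Let $K$ consist of the words obtained from paths between the initial and final states of the machine by these substitutions, followed by arbitrary adjustments of any auxiliary integers. The language $K$ is regular. It contains a clean word with zero final loads if and only if the machine has output zero. Hence containment is undecidable. ■

## VIII. Summary and Conclusion

A single submarking request is a shortest-path problem. Sequences of requests to a live marked graph have the power of general Petri nets when one controlled set is used, and can simulate nested zero tests when the controlled sets form a chain. In both cases reachability is Ackermann-complete. Two incomparable controlled sets make it undecidable, while finite capacities on all edges make it PSPACE-complete.

The decision procedure guesses a feasible schedule together with paths certifying that its final firing counts are minimal. The same argument decides containment and equivalence for max-plus automata of fixed structure and for those whose supports form a chain of preorders. Theorem 6 shows that the latter condition is exact for reflexive block patterns that include equality. We have not classified the sets of patterns that omit equality or contain nonreflexive relations.
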